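# Exact learning rates of $l^q$ needlet kernel regularization without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin showed that the $l^q$ regularization schemes built on the needlet kernel share one almost optimal learning rate for $0<q\le2$, when their output is truncated and the marginal distribution has bounded distortion. We determine how much of this survives without the two safeguards. For regression functions of smoothness $r>d/2$ on $\mathbf S^d$, $d\ge2$, the best distribution-free rate of the untruncated scheme is $m^{-r/(2r+d/q)}$ for every $0<q\le1$, up to logarithmic factors. It is $m^{-(3-2/q)r/(2r+d)}$ for $1\le q\le 2-8/(2r+d+5)$. Thus the kernel lasso attains exactly the square root of the minimax rate, and the exponent of the kernel bridge estimate tends to zero with $q$. The lower bounds hold for all global minimizers and all regularization parameters simultaneously.

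## 1. Introduction

Regression on a sphere arises in geophysics, cosmology and computer graphics. The needlet kernel [2] suits such data because it is a polynomial that is also well localized in space. Lin [1] studied least squares over the span of needlet kernels centred at $m$ sample points, with an $l^q$ penalty on the coefficients. He obtained the rate $(m/\log m)^{-2r/(2r+d)}$ for all $0<q\le2$, and suggested that $q$ may therefore be chosen for other reasons, such as sparsity. That analysis truncates the estimate and restricts the distortion of the marginal distribution.

Rates independent of $q$ were also obtained in [4, 5]. For general kernels, $l^1$ and $l^q$ coefficient regularization was analysed in [6–9], under various assumptions on the kernel and the distribution. Lower bounds specific to such penalties are known in sparse linear regression. The lasso can have prediction error of order $m^{-1/2}$ [10, 11], and the same holds for some local minimizer of a nonconvex separable penalty [12]. In those examples the design matrix is chosen freely. Vaškevičius and Zhivotovskiy [13] showed that rare points of high leverage make norm-constrained least squares suboptimal. We know of no published exact rate, as a function of $q$, for an optimally tuned untruncated kernel scheme.

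Our question is whether the theorem of [1] extends to the kernel expansion itself, under an arbitrary marginal distribution. This matters because truncation takes the estimate out of the hypothesis space: it is then neither band-limited nor a sparse sum of kernels.

We show that it does not extend, and we find the exact loss for every $q\le1$ and for an interval of $q>1$. The upper bound uses only the rank and the reproducing property of the kernel. One might expect spatial localization to improve it, since distant samples barely interact. Our main result is that in this range it does not. We arrange close pairs of points into a rigid network, which collects small savings in the penalty from almost the whole available volume, up to logarithms, and spends them on one large peak where no sample falls.

Section 2 collects the properties of the kernel. Sections 3 and 4 state the upper and lower bounds, Section 5 proves them, and Section 6 discusses what remains open.

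## 2. The needlet kernel

Throughout, $d\ge2$, $\omega$ is the uniform probability measure on $\mathbf S^d$, and $\Pi_n$ is the space of spherical polynomials of degree at most $n$. Let $Z_j(x\cdot y)$ be the reproducing kernel in $L^2(\omega)$ of the harmonics of degree $j$. Fix $\eta\in C^\infty[0,\infty)$ with $0\le\eta\le1$, $\eta=1$ on $[0,1]$ and support in $[0,2]$. The needlet kernel and its normalization are
$$K_n=\sum_{j\ge0}\eta(j/n)Z_j,\qquad G(x,y)=G_x(y)=K_n(x\cdot y)/K_n(1).$$
The kernel $K_n$ reproduces $\Pi_n$, and $K_n(1)\sim n^d$. The reproducing kernel Hilbert space $\mathcal H$ of $G$ satisfies $\Pi_n\subset\mathcal H\subset\Pi_{2n}$ and
$$\|P\|_G^2=K_n(1)\|P\|_{L^2(\omega)}^2\qquad(P\in\Pi_n).\tag{2.1}$$

**Lemma 2.1** ([2, 3]; see [1, Lemma 2.1]). *For all $j\ge0$, $A>0$ and $\vartheta\in[0,\pi]$,*
$$|K_n^{(j)}(\cos\vartheta)|\le C_{j,A}\,n^{d+2j}(1+n\vartheta)^{-A}.$$

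Near a point $o$ we use the coordinates $x\mapsto\exp_o(x/n)$, $x\in\mathbf R^d$, $|x|\le n$. Write $\langle x\rangle=1+|x|$ and
$$\Phi(x)=\phi(|x|)=\frac{\int\eta(|\xi|)e^{ix\cdot\xi}\,d\xi}{\int\eta(|\xi|)\,d\xi}.$$
This is a real analytic Schwartz function with $\phi(0)=1$, $\phi''(0)<0$ and $|\phi(t)|<1$ for $t>0$.

**Lemma 2.2.** *Let $\partial$ be a partial derivative in $(x,y)$ of any order, including zero, and let $A>0$. Then $|\partial G(x,y)|\le C\langle x-y\rangle^{-A}$. Moreover,*
$$\langle x-y\rangle^A\,\partial\big(G(x,y)-\Phi(x-y)\big)\to0$$
*uniformly as $n\to\infty$ with $|x|,|y|=o(n)$.*

**Proof.** The derivatives of positive order of $n^2(1-\exp_o(x/n)\cdot\exp_o(y/n))$ are $O(\langle x-y\rangle)$. Lemma 2.1 and the chain rule give the first claim.

For bounded $x-y$, the Mehler–Heine formula [18, Theorem 8.1.1] turns the sum defining $G$ into a Riemann sum for $\Phi$ in polar coordinates. Hence $G-\Phi\to0$ there. The derivatives converge too, because the higher derivatives are bounded. For large $x-y$, apply the first claim with $A+1$. ∎

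## 3. Learning rates of the untruncated $l^q$ schemes

Let ${\bf z}=(x_i,y_i)_{i=1}^m$ be an i.i.d. sample from a distribution $\rho$ on $\mathbf S^d\times[-M,M]$. Denote its marginal by $\rho_X$, its regression function by $f_\rho$, and the norm of $L^2(\rho_X)$ by $\|\cdot\|_\rho$. For $r>d/2$, let $\mathcal M_r$ consist of all such $\rho$ with
$$\inf_{P\in\Pi_n}\|f_\rho-P\|_\infty\le n^{-r}\qquad(n\ge1).$$
This Hölder–Zygmund condition is the approximation property used in the proofs of [1]. The marginal is arbitrary. The minimax rate is the classical $m^{-2r/(2r+d)}$ [14].

The $l^q$ scheme returns $f_{{\bf z},n,\lambda}=\sum_ic_iK_n(x_i\cdot\,)$, where $c$ is any global minimizer of
$$\frac1m\sum_{j=1}^m\Big(\sum_{i=1}^mc_iK_n(x_i\cdot x_j)-y_j\Big)^2+\lambda\sum_{i=1}^m|c_i|^q.\tag{3.1}$$
Put
$$\beta_q=\begin{cases}\dfrac{r}{2r+d/q},&0<q\le1,\\[3mm]\dfrac{(3-2/q)\,r}{2r+d},&1\le q\le2.\end{cases}$$
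Unless stated otherwise, constants depend only on $d,r,q,M$ and $\eta$.

**Theorem 3.1.** *Let $0<q\le2$, $m\ge2$ and $\varepsilon=m^{-\beta_q}$. Take*
$$n=\lceil\varepsilon^{-1/(2r)}\rceil,\qquad\lambda=m^{-1}K_n(1)^q(m\varepsilon)^{1-q/2}.$$
*For every $\rho\in\mathcal M_r$, with probability at least $1-C/m$, every minimizer satisfies*
$$\|f_{{\bf z},n,\lambda}-f_\rho\|_\rho^2\le Cm^{-\beta_q}\log m.$$

The exponent $\beta_q$ increases strictly from $0$ to the minimax exponent as $q$ runs through $(0,2]$. Truncation hides this dependence completely. Indeed, at $\lambda=0$ every scheme (3.1) is a least squares estimate in $\mathcal H$. By [14, Theorem 11.3], its truncation attains the minimax rate up to a logarithm for every marginal.

## 4. Lower bounds for the untruncated $l^q$ schemes

Write $q_-=\min\{q,1\}$, $q_+=\max\{q,1\}$ and
$$\theta=\frac1{q_+}-\frac12,\qquad\nu=\frac1q-\frac12,\qquad q_*=2-\frac8{2r+d+5}.$$
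Then $q_*>1$, and $q\le q_*$ is equivalent to $(2r+d+1)\theta\ge2$. Define
$$\varsigma=\begin{cases}1,&q\le q_*,\\[1mm]\dfrac{2r\theta}{2-(d+1)\theta},&q_*<q<2,\end{cases}\qquad\beta_q'=\frac{2r(1-\theta)}{2r+d(1-\theta)+d\nu\varsigma}.$$
Note that $0<\varsigma\le1$ and $1-\theta+\nu=1/q_-$.

**Theorem 4.1.** *Let $0<q<2$, let $m$ be sufficiently large, and let $\mathcal N$ be any set of at most $\log^2m$ positive integers. There is $\rho\in\mathcal M_r$ such that, with probability at least $1-C/\log m$,*
$$\|f_{{\bf z},n,\lambda}-f_\rho\|_\rho^2\ge m^{-\beta_q'}(\log m)^{-C}$$
*for all $n\in\mathcal N$, all $\lambda\ge0$ and all minimizers of (3.1). For $q\le q_*$ we have $\beta_q'=\beta_q$, so Theorem 3.1 is sharp up to logarithmic factors.*

One distribution serves for all the parameters. Hence no data-driven choice of $\lambda$ helps, even when $n$ is also selected from a dyadic grid $1,2,4,\dots\le m$. The regression function in the example also lies in the Sobolev ball $W_r$ of [1].

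The loss is large. On $\mathbf S^2$ with $r=2$, the rates for $q=2$, $1$ and $1/2$ are $m^{-2/3}$, $m^{-1/3}$ and $m^{-1/4}$. For every $d\ge2$ and $r>d/2$, the kernel lasso needs the square of the minimax sample size, up to logarithms.

The side length of our networks, measured in kernel widths, is about $n^\varsigma$ at the critical degree. Networks of bounded size correspond to $\varsigma=0$, and the formula for $\beta_q'$ would then be the same for all $q\le1$. The sharp exponent comes from long-range interaction.

## 5. Proofs

Set $f_a=\sum_ia_iG_{x_i}$ and $\Lambda=m\lambda K_n(1)^{-q}$. Then (3.1) is equivalent to minimizing
$$J(a)=|f_a-y|^2+\Lambda|a|_q^q,$$
where $|g|^2=\sum_ig(x_i)^2$ and $|a|_q^q=\sum_i|a_i|^q$.

### 5.1. Proof of Theorem 3.1

We compare with a ridge solution, as in the stepping stone technique of [8]. Let $N=\dim\mathcal H\sim n^d$ and $E=m\varepsilon$. Then
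$$E\sim m^\theta N^{1/q_-},\qquad\Lambda=E^{1-q/2}.$$
Choose $P\in\Pi_n$ with $\|P-f_\rho\|_\infty^2\le\varepsilon$. By (2.1), $\|P\|_G^2\le CN$.

The minimizer of $|f-P|^2+(E/N)\|f\|_G^2$ over $\mathcal H$ is a function $f_a$ with $a_i=(N/E)(P-f_a)(x_i)$. Comparing it with $P$ gives
$$|f_a-P|^2\le CE,\qquad\|f_a\|_G^2\le CN,\qquad|a|_2\le CN/\sqrt E.$$
If $q\ge1$, then $|a|_q\le m^\theta|a|_2$. If $q<1$, Carathéodory's theorem represents the same function with at most $N$ nonzero coefficients and no larger $l^1$ norm. The new vector has $l^q$ quasi-norm at most $N^{1/q-1}m^{1/2}|a|_2$. In both cases we may therefore assume $|a|_q\le C\sqrt E$.

Condition on the $x_i$. Let $\xi$ be the orthogonal projection of $(y_i-f_\rho(x_i))_i$ onto $\{(g(x_i))_i:g\in\mathcal H\}$. Hoeffding's lemma gives $\mathbf Ee^{v\cdot\xi}\le e^{M^2|v|_2^2/2}$ for $v$ in this subspace. Averaging over a Gaussian $v$ gives $\mathbf Ee^{|\xi|_2^2/(4M^2)}\le2^{N/2}$. Thus $|\xi|_2^2\le8M^2N\le CE$ with probability at least $1-e^{-N}$.

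Let $\hat a$ minimize $J$ and put $g=f_{\hat a}-f_a$. On this event, $J(\hat a)\le J(a)$ yields
$$|g|^2+\Lambda|\hat a|_q^q\le\Lambda|a|_q^q+2\big(|f_\rho-f_a|+|\xi|_2\big)|g|\le CE+C\sqrt E\,|g|.$$
Hence $|g|\le C\sqrt E$ and $|\hat a|_q\le C\sqrt E$. Since $q\le2$,
$$\|g\|_G^2=\sum_i(\hat a_i-a_i)g(x_i)\le(|\hat a|_q+|a|_q)\,|g|\le CE.$$
So $h=f_{\hat a}-P$ satisfies $|h|^2+\|h\|_G^2\le CE$.

Finally, let $\Sigma=\mathbf E\,G_x\otimes G_x$ on $\mathcal H$, and let $t>0$. The independent positive operators
$$(\Sigma+t)^{-1/2}(G_{x_i}\otimes G_{x_i}+t)(\Sigma+t)^{-1/2}$$
have the identity as their mean and norm at most $1+1/t$. By the matrix Chernoff inequality [15, Theorem 1.1], their sum is at least $m/2$ except with probability $N\exp(-mt/(8+8t))$. Take $t=C\log m/m$. With probability at least $1-C/m$,
$$\|h\|_\rho^2\le\frac2m|h|^2+t\|h\|_G^2\le C\varepsilon\log m.$$
Together with $\|P-f_\rho\|_\infty^2\le\varepsilon$, this proves the theorem. ∎

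### 5.2. Proof of Theorem 4.1

The construction uses close pairs of points in two ways. A heavily sampled pair measures a derivative of the estimate, and correcting that derivative with the pair's own two kernels is expensive. A pair with one lightly sampled point supplies a cheap difference of kernels, which we call a dipole.

The proof has three parts. First we place the pairs so that a prescribed combination of dipoles satisfies every measurement. Then we show that every cheap fit must copy the largest of these dipoles. Finally we assemble the networks into one distribution.

#### The network

The kernel has no compact support, so we need a distance at which an interaction dominates all substantially longer ones.

**Lemma 5.1.** *For $A\ge2$, let $R$ maximize $t^A|\phi''(t)|$ over $t>0$, and put $\kappa=|\phi''(R)|>0$. Then, for $t\ge R$,*
$$|\phi''(t)|\le\kappa(R/t)^A,\qquad|\phi'(t)|\le\frac{t\kappa}{A-1}(R/t)^A.$$
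*As $A\to\infty$, we have $R\to\infty$ and $R\kappa\to0$.*

**Proof.** The first bound is the definition of $R$, and the second follows by integration. By analyticity, $\phi''$ vanishes on no half-line, which forces $R\to\infty$. Rapid decay gives $R\kappa\to0$. ∎

Call the elements of $V=\{0,\dots,\ell-1\}^d$ *cells*. Fix $s>0$ and $S>s+d$, and set
$$(\mathcal T\xi)_u=\sum_{v\in V}\langle u-v\rangle^{-S}\xi_v.$$
We have $\mathcal T^2\le C\mathcal T$ entrywise. This is the elementary algebra property of matrices with polynomial decay; see [16].

**Proposition 5.2.** *There are $\epsilon,c,C>0$, depending only on $d,\eta,s,S$, with the following property. Let $w_u,h_u,\delta_u>0$ satisfy*
$$w_u\le\langle u-v\rangle^sw_v,\qquad\max\{\ell/n,\,h_u,\,\delta_u,\,1/w_u\}\le\epsilon\qquad(u,v\in V).$$
*Then every cap of radius $C\ell/n$ contains a network of distinct points. It consists of a test point $x_*$ and, for each cell, one light point and at most $2d+3$ heavy points, some of which are called partners. It has three properties.*

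*(i) Some combination $F_0$ of the kernels $G_x$ at heavy points has coefficients bounded by $C$ and satisfies, in cell $u$, $|F_0-1|\le C\delta_u$ at the heavy points and $|F_0-1|\le Ch_u$ at the light point.*

*(ii) Some combination $F$ of the kernels at heavy and light points equals $1$ at all heavy points. In cell $u$, its coefficients are bounded by $Cw_u/h_u$, and $|F-1|\le Cw_uh_u$ at the light point.*

*(iii) Let $f=\sum a_xG_x$ be any combination over heavy and light points. Let $\mathrm{res}_u$ be the maximum of $|f-1|$ over the heavy points of cell $u$, and let $\mathrm{co}_u$ be the maximum of $|a_x|$ over its partners. Put*
$$\Xi=\mathcal T\big((\mathrm{res}_u/\delta_u+\delta_u\mathrm{co}_u)_u\big).$$
*Then there is $\zeta\in\mathbf R^V$ such that*
$$|\zeta_u|\le C\Xi_u,\qquad|\zeta_u-\zeta_v|\le C\Xi_u/w_u\quad(|u-v|=1),\tag{5.1}$$
$$|f(x_*)-1|\ge c|1+\zeta_0|w_0-C(1+\Xi_0).\tag{5.2}$$

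**Proof.** *Step 1: the sites.* Use the coordinates of Section 2, and take $R,\kappa$ from Lemma 5.1. Fix $t_0\in(0,1)$ with $\phi'(t_0)\ne0$. Let $\mathbf b=(1,\dots,1)/\sqrt d$, let $\mathbf b'$ be a unit vector orthogonal to $\mathbf b$, and put $\mathbf p_i^\pm=(\pm4\mathbf e_i+3\mathbf e_{i+1})/5$, with indices modulo $d$. Cell $u$ has the following *sites*:

- a hub $c_u=8Ru/5$;
- an anchor $c_u+t_0\mathbf b'$;
- for each $i$ with $u+\mathbf e_i\in V$, a link $c_u+R\mathbf p_i^+=c_{u+\mathbf e_i}+R\mathbf p_i^-$.

A link is at distance $R$ from its two hubs and at distance at least $\sqrt{41}R/5>5R/4$ from all other hubs. Two distinct sites in cells $u,v$ are at distance at least $cR\langle u-v\rangle$, unless they are a hub and its own anchor. Also, $\mathbf b\cdot\mathbf p_i^\pm\ne0$.

All sites are heavy. The light point of cell $u$ is $c_u'=c_u+h_u\mathbf b$, and the test point is $x_*=t_0\mathbf b$.

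Until $A$ is fixed in Step 4, constants are independent of $A$, and $o(\cdot)$ refers to $A\to\infty$. For a quantity indexed by objects in cells $u,v$, we write $O_*(t)$ for $O(t\langle u-v\rangle^{-2S})$, and similarly $o_*(t)$. Such bounds multiply under matrix products.

We choose $\epsilon$ after $A$, with $\epsilon=o(\kappa)$. By Lemma 2.2, we can make it so small that each of the following changes kernel values and derivatives of order at most two by $O_*(\kappa R^{-3})$: replacing $G$ by $\Phi$, replacing a difference quotient by a derivative, and moving a point by at most $\epsilon$.

*Step 2: interpolation and dipoles.* Up to $O_*(R^{-3})$, the Gram matrix of the sites is block diagonal, with blocks $(1)$ and $\left(\begin{smallmatrix}1&\phi(t_0)\\\phi(t_0)&1\end{smallmatrix}\right)$. By a Neumann series, its inverse is the inverse of this block matrix plus $O_*(R^{-3})$.

Let $I$ denote interpolation at the sites by the kernels centred there. Define
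$$F_0=I1,\qquad D_v=\frac{G_{c_v'}-G_{c_v}}{h_v},\qquad H_v=D_v-ID_v.$$
Up to the errors above, $D_v(x)=-\mathbf b\cdot\nabla\Phi(x-c_v)$. This expression vanishes at the hub and the anchor of cell $v$. By Lemma 5.1, it is $O_*(R\kappa)$ at all other sites. Hence the coefficients of $ID_v$ are $O_*(R\kappa)$.

For a unit vector $\mathbf p$,
$$\nabla^2\Phi(t\mathbf p)=\phi''(t)\,\mathbf p\mathbf p^T+\frac{\phi'(t)}t\,(\mathrm{Id}-\mathbf p\mathbf p^T).$$
Within distance $\epsilon$ of the anchor of cell $u$, we therefore have
$$\nabla F_0=\frac{\phi'(t_0)}{1+\phi(t_0)}\mathbf b'+o(1),\qquad\nabla H_v=-\frac{\phi'(t_0)}{t_0}\mathbf b\,1_{v=u}+O_*(R\kappa).\tag{5.3}$$

Within distance $\epsilon$ of the link between $u$ and $u+\mathbf e_i$, every site kernel has gradient $O_*(R^{-3})$. This includes the link's own kernel, since $\nabla\Phi(0)=0$. Thus $\nabla F_0=O(R^{-3})$ and $\nabla ID_v=O_*(\kappa R^{-2})$ there. Lemma 5.1 now gives
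$$\nabla H_v=-\phi''(R)\Big[(\mathbf b\cdot\mathbf p_i^+)\mathbf p_i^+1_{v=u}+(\mathbf b\cdot\mathbf p_i^-)\mathbf p_i^-1_{v=u+\mathbf e_i}\Big]+o_*(\kappa).\tag{5.4}$$
Here the tangential part of the Hessian carries the factor $1/(A-1)$, and the other hubs carry the factor $(4/5)^{A-2S}$. At the test point,
$$H_v(x_*)=-\phi'(t_0)1_{v=0}+O_*(R\kappa).\tag{5.5}$$

*Step 3: the partners.* Put $F=F_0+\sum_vw_vH_v$. It equals $1$ at every site.

Let $y$ be an anchor or link of cell $u$. By (5.3), (5.4) and the hypothesis on $w$, a fixed multiple of $\nabla F$ equals $\mathbf g_y+o(1)$ within distance $\epsilon$ of $y$. For an anchor, $\mathbf g_y=\mathbf b$. For a link,
$$\mathbf g_y=(\mathbf b\cdot\mathbf p_i^+)\mathbf p_i^++\frac{w_{u+\mathbf e_i}}{w_u}(\mathbf b\cdot\mathbf p_i^-)\mathbf p_i^-,$$
and both coefficients are bounded away from zero and infinity in absolute value.

Consider the circle of radius $\delta_u$ about $y$, parallel to $\mathrm{span}(\mathbf b,\mathbf b')$ for an anchor and to $\mathrm{span}(\mathbf p_i^+,\mathbf p_i^-)$ for a link. The function $F-1$ changes sign on it. Choose a zero $y'=y+\delta_u\mathbf e_y$ as the heavy partner of $y$.

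The network is now defined. Properties (i) and (ii) follow from the coefficient bounds of Step 2, and from $|\nabla F_0|\le C$ and $|\nabla F|\le Cw_u$ near the sites of cell $u$.

Since $F(y')=F(y)$, we have $\mathbf e_y\cdot\mathbf g_y=o(1)$. Hence $|\mathbf e_y\cdot\mathbf b'|\ge c$ for anchors and $|\mathbf e_y\cdot\mathbf p_i^-|\ge c$ for links. Write $\Delta_yf=(f(y')-f(y))/\delta_u$. For anchors,
$$|\Delta_yF_0|\ge c,\qquad\Delta_yH_v=O_*(R\kappa)\quad(v\ne u).\tag{5.6}$$
For links,
$$|\Delta_yF_0|\le CR^{-3},\qquad|\Delta_yH_{u+\mathbf e_i}|\ge c\kappa,\qquad\Delta_yH_v=o_*(\kappa)\quad(v\ne u,u+\mathbf e_i).\tag{5.7}$$

*Step 4: rigidity.* Given $f$, define $\zeta$ by $h_ua_{c_u'}=w_u(1+\zeta_u)$. Then
$$f=F+\sum_vw_v\zeta_vH_v+g,\qquad g=I(f-1)+\sum_ya_{y'}(\mathrm{Id}-I)(G_{y'}-G_y).$$
By Step 2 and Lemma 2.2, $|g|+|\nabla g|\le C\Xi_u$ within distance $1$ of the sites of cell $u$. Thus $|\Delta_y(f-g)|\le C\Xi_u$ for $y$ in that cell. On the other hand, $\Delta_yF=0$ gives the exact identity
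$$\Delta_y(f-g)=-\zeta_u\Delta_yF_0+\sum_vw_v(\zeta_v-\zeta_u)\Delta_yH_v.\tag{5.8}$$

Let $Q_u=w_u\max_i|\zeta_{u+\mathbf e_i}-\zeta_u|$, where $u+\mathbf e_i\in V$ and an empty maximum is zero. A monotone lattice path from $u$ to $v$ gives
$$w_v|\zeta_v-\zeta_u|\le C\langle u-v\rangle^s\sum_{|x-u|\le|v-u|}Q_x.$$
Since $S>s+d$, summing over $v$ yields
$$\sum_v\langle u-v\rangle^{-2S}w_v|\zeta_v-\zeta_u|\le C(\mathcal TQ)_u.\tag{5.9}$$
Inserting (5.6) and (5.7) into (5.8), we obtain, cell by cell,
$$|\zeta|\le C\Xi+CR\kappa\,\mathcal TQ,\qquad\kappa Q\le C\Xi+CR^{-3}|\zeta|+o(\kappa)\,\mathcal TQ.$$
Therefore $Q\le C\kappa^{-1}\Xi+o(1)\mathcal TQ$.

Apply $\mathcal T$, use $\mathcal T^2\le C\mathcal T$, and fix $A$ large enough to absorb the last term and to validate the earlier steps. We get $Q\le\mathcal TQ\le C\Xi$ and $|\zeta|\le C\Xi$. Both $w$ and $\Xi$ are comparable on neighbouring cells, so (5.1) follows. Finally,
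$$f(x_*)=F_0(x_*)+(1+\zeta_0)\sum_vw_vH_v(x_*)+\sum_vw_v(\zeta_v-\zeta_0)H_v(x_*)+g(x_*).$$
Together with (5.5) and (5.9), this gives (5.2). ∎

#### The weights

We next strengthen the network along dyadic grid lines leading to cell $0$. Let $2\le\ell\le m$ be a power of two and put $L=\ell^d$. For dyadic $t<\ell$, let $V_t$ consist of the cells with all but at most one coordinate divisible by $t$. Then $V_1=V$ and $|V_t|\le dLt^{1-d}$. Define
$$\psi_u=L\langle u\rangle^{-d-1}+\sum_tt^{d-1}\sum_{v\in V_t}\langle u-v\rangle^{-d-1}.$$
Directly from this definition,
$$\begin{gathered}1\le\psi_u\le CL,\qquad\psi_0\ge L,\qquad\psi_u\ge t^{d-1}\ \ (u\in V_t),\\\sum_u\psi_u\le CL\log m,\qquad\psi_u\le\langle u-v\rangle^{d+1}\psi_v.\end{gathered}\tag{5.10}$$
Set
$$(\alpha,\gamma,\chi)=\begin{cases}(1/q,\ 1/q,\ 1),&q\le1,\\[1mm]\Big(\dfrac1{2(1-\theta)},\ \dfrac12,\ \dfrac{\max\{2-(d+1)\theta,\,0\}}{2(1-\theta)}\Big),&q>1.\end{cases}$$
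In both cases $2\alpha=1+\nu/(1-\theta)$ and $1/2\le\gamma\le\alpha$.

We apply Proposition 5.2 with
$$w_u=W\psi_u^\alpha,\qquad\delta_u=\delta\psi_u^{-\gamma},\qquad s=\alpha(d+1).$$
Choose $S$ so large that $\mathcal T$ is bounded on $l^2$ with weight $\psi^{1-2\gamma}$ and on $l^q$ with weight $\psi^{1-q_++\gamma q}$. This is possible by (5.10) and Young's inequality, or by subadditivity when $q\le1$. Put
$$\mathcal E_1(f)=\sum_u\psi_u(\mathrm{res}_u/\delta)^2,\qquad\mathcal E_2(f)=\sum_u\psi_u^{1-q_+}(\delta\,\mathrm{co}_u)^q,\qquad\sigma=(\log m)^{-2\gamma-3}.$$

**Proposition 5.3.** *Suppose that $W\ge\ell^\chi$ and that $m$ and $W$ are sufficiently large. If $\mathcal E_1(f)\le\sigma L$ and $\mathcal E_2(f)\le\sigma L$, then $|f(x_*)-1|\ge cWL^\alpha$.*

**Proof.** Split $\Xi=\Xi'+\Xi''$ into the contributions of $\mathrm{res}$ and $\mathrm{co}$, and let
$$\Theta_u=\psi_u^{1-2\gamma}(\Xi_u')^2+\psi_u^{1-q_++\gamma q}(\Xi_u'')^q.$$
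Then $\sum_u\Theta_u\le C\sigma L$ and
$$\Xi_u\le\Theta_u^{1/2}\psi_u^{\gamma-1/2}+\Theta_u^{1/q}\psi_u^{1-1/q_+-\gamma}.\tag{5.11}$$

The maximal dyadic cubes on which $\Theta$ has more than four times its overall mean cover at most $L/4$ cells. Likewise, $\psi$ exceeds four times its mean on at most $L/4$ cells. So there is a cell $v$ with $\psi_v\le C\log m$ such that $\Theta$ has mean at most $C\sigma$ on every dyadic cube containing $v$. In particular, (5.1) and (5.11) give $|\zeta_v|\le C\sqrt\sigma(\log m)^\gamma$.

For each dyadic $t<\ell$, join $t\lfloor v/t\rfloor$ to $2t\lfloor v/(2t)\rfloor$, changing one coordinate at a time. This segment has at most $dt$ steps. It lies in $V_t$ and in the dyadic cube of side $2t$ containing $v$. On it, $\sum\Theta_u\le C\sigma t^d$ and $\psi_u\ge t^{d-1}$.

After division by $w_u$, both powers of $\psi_u$ in (5.11) are negative. Hölder's inequality, or subadditivity for $q\le1$, therefore bounds the sum over the segment:
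$$\sum\Xi_u/w_u\le C\sqrt\sigma\,W^{-1}(t^{e_1}+t^{e_2}),$$
where
$$e_1=\tfrac{d+1}2+(d-1)\big(\gamma-\tfrac12-\alpha\big),\qquad e_2=1-\tfrac1{q_+}+\tfrac dq+(d-1)\big(1-\tfrac1{q_+}-\gamma-\alpha\big).$$
For $q\le1$, we have $e_1=1$ and $e_2=(2-d)/q\le0$. For $q>1$, we have $e_1=e_2=(2-(d+1)\theta)/(2-2\theta)$. Hence $e_1,e_2\le\chi$, and each segment contributes at most $C\sqrt\sigma$.

The segments connect $v$ to $0$, so (5.1) yields
$$|\zeta_0|\le C\sqrt\sigma\big((\log m)^\gamma+\log m\big)\le\tfrac12.$$
Since $\psi_0\sim L$, (5.11) also gives $\Xi_0\le C(L^\gamma+L^{1/q_--\gamma})\le CL^\alpha$. Now apply (5.2). ∎

#### The distribution

We use responses in $[0,2]$. Multiplying them by a small constant only rescales $\lambda$ and the error, and will put the distribution in $\mathcal M_r$. Below, $a\approx b$ means that $a/b$ lies between two fixed powers of $\log m$.

Define $n_0$, $\bar\delta$ and $k$ by
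$$m^{1-\theta}=n_0^{2r+d(1-\theta)+d\nu\varsigma},\qquad\bar\delta=n_0^{-r},\qquad k=m/n_0^d.$$
Then $\bar\delta^2=m^{-\beta_q'}$, and $n_0$ and $k$ are positive powers of $m$. Take
$$W=\bar\delta^{-\theta/(1-\theta)}\sigma^{2+2\nu}(\log m)^{-2}.$$
We have $\varsigma\chi\le r\theta/(1-\theta)$. For $q\le1$ this says $r\ge1$, and for $q>1$ it follows from the definition of $\varsigma$. We can thus choose a power of two $\ell\sim n_0^\varsigma(\log m)^{-C_0}$, with $C_0\ge3$ so large that $W\ge\ell^\chi$.

Put $p=\lfloor(n_0/\ell)^d(\log m)^{-5}\rfloor\ge1$. These choices give
$$\bar\delta^{-2}L^\nu\le k^{1-\theta},\qquad W^2L^{2\alpha}\approx kL\bar\delta^2,\qquad pkL\approx m.\tag{5.12}$$

Let $\delta$ range over the numbers $2^{-j}\bar\delta\ge m^{-20}$, $j\ge0$. For each such $\delta$, set
$$B_u=\sigma^2k\delta^2\psi_u,\qquad\mu_u=\Big(1+\frac{B_u}{w_u^2}\Big)\log^2m,\qquad h_u^2=\frac{B_u}{\mu_uw_u^2}.$$
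Then $h_u\le1/\log m$ and $\log^2m\le\mu_u\le k\psi_u$. So Proposition 5.2 applies for all $n\ge n_0$ when $m$ is large.

Let $\tau=(\log m)^{-4}$. The marginal $\rho_X$ has four components.

1. For each $n\in\mathcal N$ with $n\ge n_0$ and each $\delta$, take a *group* of $p$ networks. In cell $u$, each heavy point has mass $k\psi_u/m$ and the light point has mass $\mu_u/m$. Each test point has mass $\tau/m$.
2. For each such $n$, take two points $o_n,o_n'$ at geodesic distance $m^{-2}/n$, each of mass $k/m$.
3. For each such $n$, give mass $\tau/m$ to the probability measure $\pi_n$ proportional to $|K_{2n}(o_n'\cdot x)-K_{2n}(o_n\cdot x)|\,d\omega(x)$.
4. Spread the remaining mass uniformly on a fixed small cap $\Omega$ about the south pole.

There are $O(\log^3m)$ groups, so by (5.10) the first three components have total mass $O(1/\log m)$. The number of networks and pairs is $o((n_0/\ell)^d)$. We can therefore place them in the northern hemisphere, at mutual distances at least $\ell/n_0$. Since $\ell$ exceeds a positive power of $m$, Lemma 2.1 gives
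$$G(x,x')=O(m^{-A'})\quad\text{for every fixed }A'\tag{5.13}$$
whenever $n\ge n_0$, $x$ belongs to a network or pair, and $x'$ belongs to another one or to $\Omega$.

In $\Omega$, choose $2\dim\Pi_{\lceil2n_0\rceil}$ disjoint congruent smooth bumps, of radius $\sim1/n_0$ and height $n_0^{-r}$. Let $g$ be their sum with random signs. On average, at most half of $\|g\|_{L^2(\Omega)}^2$ lies in the restriction of $\Pi_{\lceil2n_0\rceil}$ to $\Omega$. Fix signs for which this holds, and put $f_\rho=1+g$. Then
$$\|P-f_\rho\|_\rho^2\ge c\bar\delta^2\qquad(P\in\Pi_{\lceil2n_0\rceil}).$$
This settles every $n<n_0$.

For an even integer $j>r$, we have $\|g\|_\infty\le n_0^{-r}$ and $\|g\|_{C^j}\le Cn_0^{j-r}$. Jackson's inequality [17], $\inf_{P\in\Pi_n}\|g-P\|_\infty\le Cn^{-j}\|g\|_{C^j}$, then gives approximation error at most $Cn^{-r}$ for all $n$. Interpolation also bounds the Sobolev norm of order $r$.

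Let the response equal $f_\rho(x)$ everywhere except at the points $o_n'$, where it is $0$ or $2$ with equal probability. With probability $1-O(1/\log m)$, all of the following hold.

- Every heavy point, light point, $o_n$ and $o_n'$ is sampled between half and twice its expected number of times. This follows from Chernoff's inequality.
- In each group, at least half of the test points are not sampled. By Markov's inequality, this fails with probability at most $2\tau$ per group.
- No sample comes from any $\pi_n$.
- The mean response at each $o_n'$ differs from $1$, and hence differs by at least $1/m$. A tie has probability $O(k^{-1/2})$.

Fix such a sample, a degree $n\in\mathcal N$ with $n\ge n_0$, and a minimizer $a$ of $J$. Note that $J(a)\le J(0)\le4m$. Define
$$\Lambda_\delta=k^{q_+}\delta^{2+q}=(k\delta^2)^{1+q/2}k^{-q\theta}.$$
The smallest of these numbers is below $m^{-30}$. We distinguish three ranges of $\Lambda$.

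**Case 1: $0\le\Lambda\le m^{-30}$.** Let $e,e'$ be the mean residuals at $o_n,o_n'$. They are $O(\sqrt m)$. By Lemma 2.2 and Taylor's formula, $1-G(o_n,o_n')\sim m^{-4}$. So both can be removed by adding a combination of $G_{o_n}$ and $G_{o_n'}$ with coefficients at most $m^5$.

This lowers the loss at the pair by at least $e^2+e'^2$. By (5.13), it changes the loss elsewhere by $O(m^{-4})$. For the penalty, use
$$|x+b|^q-|x|^q\le C(1+|x|^{q/2})(1+b^2),\qquad\Lambda|a_i|^{q/2}\le2\sqrt{\Lambda m}.$$
These show that it grows by $O(m^{-4})$. Minimality gives $e^2+e'^2=O(m^{-4})$, and hence $|f_a(o_n')-f_a(o_n)|\ge1/(2m)$.

The kernel $K_{2n}$ reproduces $f_a$, and Lemma 2.1 bounds the normalizing constant of $\pi_n$ by $Cm^{-2}$. Therefore $\int|f_a|\,d\pi_n\ge cm$, and
$$\|f_a-f_\rho\|_\rho^2\ge c\tau m\ge1.$$

**Reduction to one network.** In the other two cases $\Lambda>m^{-30}$, so $|a|_1\le m^C$. Consider a network of the group $(n,\delta)$ whose test point is not sampled. Let $f$ be the part of $f_a$ centred in this network, and let $J_{\rm net}$ be the objective formed from its samples and coefficients only.

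By (5.13), $f_a-f$ is smaller than any power of $m$ on the network, including its test point. For the same reason, minimality of $a$ gives
$$J_{\rm net}(f)\le J_{\rm net}(\tilde f)+O(m^{-A'})\tag{5.14}$$
for every competitor $\tilde f$ on the network with polynomially bounded coefficients.

A total coefficient $b$, shared among $j$ copies of a point, has least penalty $\Lambda j^{1-q_+}|b|^q$. We share the coefficients of competitors in this optimal way. The same formula gives
$$J_{\rm net}(f)\ge ck\delta^2\Big(\mathcal E_1(f)+\frac\Lambda{\Lambda_\delta}\mathcal E_2(f)\Big).\tag{5.15}$$

**Case 2: $m^{-30}<\Lambda\le\Lambda_{\bar\delta}$.** Choose $\delta$ with $\Lambda_\delta\le\Lambda\le16\Lambda_\delta$, and compare with $F$. Its loss in cell $u$ is at most $C\mu_uw_u^2h_u^2=CB_u$.

To bound its penalty, put $\bar w_u=\bar\delta^{-\theta/(1-\theta)}\psi_u^\alpha$. The formula for $\alpha$, together with (5.10) and (5.12), gives
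$$\bar w_u^2=\psi_u^{1+\nu}(\bar\delta^{-2}\psi_u^\nu)^{\theta/(1-\theta)}\le Ck^\theta\psi_u^{1+\nu},\qquad(k\bar\delta^2\psi_u)^\theta\,\bar w_u^{2-2\theta}=k^\theta\psi_u^{1+\nu}.$$
Since $2-2\theta\ge1$, the choice of $W$ implies
$$\mu_u^\theta w_u^2\le\big(w_u^2+B_u^\theta w_u^{2-2\theta}\big)\log^2m\le Ck^\theta(\sigma^2\psi_u)^{1+\nu}.$$
Each heavy or light point of cell $u$ is sampled at least $\mu_u/2$ times. The penalty of $F$ in that cell is thus at most
$$C\Lambda_\delta\,\mu_u^{1-q_+}(w_u/h_u)^q=C\Lambda_\delta B_u^{-q/2}(\mu_u^\theta w_u^2)^q\le CB_u.$$
It follows that $J_{\rm net}(F)\le C\sigma^2k\delta^2L\log m$.

By (5.14) and (5.15), $\mathcal E_1(f)$ and $\mathcal E_2(f)$ are at most $\sigma L$. Proposition 5.3 therefore applies to at least $p/2$ networks. Their test points give
$$\|f_a-f_\rho\|_\rho^2\ge c\,p\,\frac\tau m\,W^2L^{2\alpha}\approx\bar\delta^2.$$

**Case 3: $\Lambda>\Lambda_{\bar\delta}$.** Choose $\delta\in[\sigma\bar\delta/2,\sigma\bar\delta]$ and compare with $F_0$. Since $\gamma\ge1/2$ and $\mu_uh_u^2\le B_u$, property (i) gives
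$$J_{\rm net}(F_0)\le CLk\delta^2+C\Lambda k^{1-q_+}L.$$
By (5.14) and (5.15),
$$\mathcal E_2(f)\le CL(\Lambda_\delta/\Lambda+\delta^q)\le\sigma L.$$

If $\mathcal E_1(f)\le\sigma L$, then by Proposition 5.3 the test point contributes at least $c\tau W^2L^{2\alpha}/m$ to the error. Otherwise, the heavy points contribute at least $c\sigma kL\delta^2/m$. By (5.12), both quantities are $\approx kL\bar\delta^2/m$. Summing over at least $p/2$ networks gives a lower bound $\approx\bar\delta^2$.

The three cases cover all $\lambda\ge0$, and $\bar\delta^2=m^{-\beta_q'}$. This proves Theorem 4.1. ∎

## 6. Conclusion and discussion

The independence of $q$ found in [1] cannot be extended to untruncated estimates under arbitrary marginals. In that setting the exact exponent is $\beta_q$ for all $q\le q_*$, a range that contains every sparsity-inducing penalty $q\le1$, and for $q=2$. In the range $q\le q_*$, spatial localization does not improve the worst-case exponent given by the rank and reproducing property alone.

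For $q_*<q<2$ we have proved only that the exponent lies between $\beta_q$ and $\beta_q'<2r/(2r+d)$. This window has length $8/(2r+d+5)$, so every fixed $q<2$ is covered once $r$ is large enough. We do not know the exact exponent inside it.

**Remark 6.1.** As usual for minimax lower bounds, the distribution in Theorem 4.1 depends on $m$. It also depends on the list of degrees, so the theorem does not cover a data-driven search over all integers $n$. Mixing $\rho_X$ with $m^{-2}\omega$ leaves the proof intact and makes the distortion of [1] finite. That distortion grows with $m$, so the example says nothing against bounds whose constants depend on it.
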